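\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\prooflater}[1]{\noindent{\bf Proof of #1: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}

\begin{document}
\title{A Short Proof of the Zhu--Chen Theorem on Event-Triggered Sampling Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Zhu and Chen's sampling control framework. The theorem assumes an input-to-state stability (ISS) Lyapunov function for the emulated system, a growth inequality for the sampling error, and conditions on the gains. It states that a triggering law based on the supremum norm of the error achieves global asymptotic stability without Zeno behavior. We show that the law keeps the integral of the error gain below half the integral of the dissipation on each sampling interval. The theorem then follows without a composite Lyapunov function, a bound on the speed of the error, or Barbalat's lemma, and under a slightly weaker condition on the triggering gain. The same estimate gives semi-global stabilization by sufficiently fast periodic sampling, and an explicit transient and ultimate bound when bounded disturbances enter the two inequalities additively.
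\end{abstract}

\section{Introduction}

A digital controller holds its output between updates, so it applies a continuous-time feedback law only up to an error. In the emulation approach, the feedback is designed first and the update times are then chosen so that this error does not destroy stability. The updates may be periodic \cite{Nesic2009} or triggered by events \cite{Tabuada2007,Liu2015}. In the latter case, one must also exclude Zeno behavior, that is, infinitely many updates in finite time.

Many triggering laws start from input-to-state stability (ISS) with respect to the error. In \cite{Tabuada2007}, the error gain of an ISS-Lyapunov function is kept below a fraction of the dissipation at every instant. In \cite{Girard2015} and \cite{Mousavi2015}, this requirement is imposed only on average, through a filter and through an integral, respectively. All three laws monitor the state. In \cite{Zhu2021}, a law using only the elapsed time and the supremum norm of the actuation error is analyzed under max-form stability estimates.

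Zhu and Chen \cite{ZC} developed a Lyapunov counterpart of \cite{Zhu2021}. Their main result, \cite[Theorem 3.1]{ZC}, is the basis of their periodic, robust and adaptive designs. Its proof introduces an auxiliary gain, bounds the error by a maximum of two terms, and rules out one of them. It then follows a composite Lyapunov function across the resets, bounds the speed of the error to obtain a dwell time, and applies Barbalat's lemma. We know of no other proof. Numbers and comparisons below refer to the arXiv version of \cite{ZC}, as we have not seen the full text of the journal version.

The contribution of this paper has two parts. First, we prove \cite[Theorem 3.1]{ZC} at full strength without those devices. The key observation is that the law, although it monitors only the error, enforces an integral condition of the kind that \cite{Girard2015,Mousavi2015} impose by design. One subtraction shows this. Second, under the same gain conditions, we draw two consequences of the estimate: the semi-global periodic sampling theorem of \cite{ZC}, and an explicit bound on trajectories that allows bounded disturbances. The adaptive designs of \cite{ZC} are not treated.

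Section~\ref{sec:PF} sets up the problem. Section~\ref{sec:ET} contains the theorem and its whole proof, and Sections~\ref{sec:PS} and~\ref{sec:RI} give the two consequences. Section~\ref{sec:con} concludes.

\textbf{Notations.} For a signal $x$, put $\|x_{[a,b]}\|=\sup_{a\le t\le b}\|x(t)\|$. The class $\Kinf$ consists of the continuous increasing bijections of $[0,\infty)$. For two such functions, $\alpha_1=\mathcal{O}(\alpha_2)$ stands for $\limsup_{s\to0^+}\alpha_1(s)/\alpha_2(s)<\infty$. By continuity, this is equivalent to boundedness of $\alpha_1/\alpha_2$ on every interval $(0,R]$. The time argument of a signal is omitted under integrals.

\section{Problem Formulation of Sampling Control}\label{sec:PF}

The setting is that of \cite{ZC}. The plant is
\begin{equation}
\dot x=f(x,u,d),\qquad y=h(x),\label{eq:plant}
\end{equation}
with state $x\in\mathbb{R}^n$, input $u\in\mathbb{R}^m$, and a measurable uncertainty $d$ taking values in a compact set $\mathbb{D}$. Given a feedback $u=\kappa(y)$, write $g=\kappa\circ h$. The maps $f$ and $g$ are continuously differentiable, $f(0,0,d)=0$ and $h(0)=0$. The sampled controller and its error are
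\begin{equation}
u(t)=g(x(t_k)),\qquad \varpi(t)=g(x(t_k))-g(x(t))\label{eq:con}
\end{equation}
for $t\in[t_k,t_{k+1})$. The initial time $t_0$ is a sampling time. Thus $\varpi$ starts from zero on each sampling interval, and
\begin{equation}
\dot x=f(x,g(x)+\varpi,d),\qquad
\dot\varpi=-\frac{\partial g}{\partial x}(x)\,\dot x.\label{eq:cl}
\end{equation}
The goal is to choose the $t_k$ so that $x=0$ is globally asymptotically stable and the $t_k$ do not accumulate.

\begin{ass}\label{ass:main}
There are continuously differentiable functions $V(x)$ and $U(\varpi)$ such that, along (\ref{eq:cl}) and for all $x$, $\varpi$ and $d\in\mathbb{D}$,
\begin{gather}
\underline\alpha(\|x\|)\le V(x)\le\bar\alpha(\|x\|),\nonumber\\
\dot V\le-\alpha(\|x\|)+\sigma(\|\varpi\|),\label{eq:V}\\
\underline\alpha_\varpi(\|\varpi\|)\le U(\varpi)\le\bar\alpha_\varpi(\|\varpi\|),\nonumber\\
\dot U\le\alpha_\varpi(\|\varpi\|)+\sigma_\varpi(\|x\|),\label{eq:U}
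\end{gather}
where all eight comparison functions belong to $\Kinf$.
\end{ass}

\section{Sampling Control Analysis}

\subsection{Event-triggered Control}\label{sec:ET}

The law of \cite{ZC} is designed from a continuously differentiable function $V_q$ satisfying
\begin{gather}
\underline\alpha_q(\|x\|)\le V_q(x)\le\bar\alpha_q(\|x\|),\nonumber\\
\dot V_q\le-\alpha_q(\|x\|)+\sigma_q(\|\varpi\|),\qquad
\alpha_q\ge2\sigma_\varpi,\label{eq:Vq}
\end{gather}
with $\underline\alpha_q,\bar\alpha_q,\alpha_q,\sigma_q\in\Kinf$. If $\sigma_\varpi=\mathcal{O}(\alpha)$, such a function is obtained from $V$ by the change of supply functions of \cite{Sontag1995}. The construction is recalled with its proof in Lemma~\ref{lem:supply}.

Write $w_k(t)=\|\varpi_{[t_k,t]}\|$. For a gain $\gamma\in\Kinf$, the law is
\begin{align}
t_{k+1}=\inf\big\{&t\ge t_k:\ w_k(t)\ne0\text{ and}\nonumber\\
&2(t-t_k)\gamma(w_k(t))\ge\max_{\tau\in[t_k,t]}U(\varpi(\tau))\big\}.\label{eq:law}
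\end{align}
Here $\varpi$ is evaluated along the maximal solution with the input held at $g(x(t_k))$, so $w_k$ is continuous and nondecreasing. If the set is empty, then $t_{k+1}=\infty$ and $[t_k,t_{k+1}]$ is read as $[t_k,\infty)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold with $\sigma_\varpi=\mathcal{O}(\alpha)$, and let $V_q$ be any function satisfying (\ref{eq:Vq}). Choose $\gamma\in\Kinf$ with
\begin{equation}
2\gamma\ge\sigma_q+\alpha_\varpi,\qquad
\gamma=\mathcal{O}(\underline\alpha_\varpi).\label{eq:gamma}
\end{equation}
Then every solution of (\ref{eq:plant}), (\ref{eq:con}), (\ref{eq:law}) exists on $[t_0,\infty)$, and its sampling intervals have a positive lower bound depending only on $x(t_0)$. The origin is globally asymptotically stable, and $V_q(x(t))\le V_q(x(t_k))$ for every $k$ and $t\in[t_k,t_{k+1}]$.
\end{theorem}

In \cite[Theorem 3.1]{ZC}, the gain satisfies $\gamma=\mathcal{O}(\underline\alpha_\varpi)$ and $\gamma>\hat\alpha_\varpi+\alpha_\varpi$ for an auxiliary function $\hat\alpha_\varpi>\sigma_q/2$. These conditions imply (\ref{eq:gamma}), so Theorem~\ref{thm:main} contains that result.

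\medskip
\proofnow First, we bound the state. For $t\in[t_k,t_{k+1})$, as long as the solution exists,
\begin{align}
2(t-t_k)&\gamma(w_k(t))\le\max_{\tau\in[t_k,t]}U(\varpi(\tau))\nonumber\\
&\le(t-t_k)\alpha_\varpi(w_k(t))+\int_{t_k}^t\sigma_\varpi(\|x\|)\,d\tau.\label{eq:chain}
\end{align}
The first inequality holds because no event has occurred, and is trivial if $w_k(t)=0$. The second comes from integrating (\ref{eq:U}) from $U(\varpi(t_k))=0$. Subtract the $\alpha_\varpi$ term and use $2\gamma-\alpha_\varpi\ge\sigma_q$ and $\sigma_\varpi\le\alpha_q/2$. This gives
\begin{align}
\int_{t_k}^t\sigma_q(\|\varpi\|)\,d\tau&\le(t-t_k)\sigma_q(w_k(t))\nonumber\\
&\le\frac12\int_{t_k}^t\alpha_q(\|x\|)\,d\tau.\label{eq:key}
\end{align}
Integrating (\ref{eq:Vq}) therefore yields
\begin{equation}
V_q(x(t))+\frac12\int_{t_k}^t\alpha_q(\|x\|)\,d\tau\le V_q(x(t_k)).\label{eq:dec}
\end{equation}
So the solution cannot escape during the interval, and (\ref{eq:chain})--(\ref{eq:dec}) hold on $[t_k,t_{k+1}]$ by continuity. This proves the last assertion. By induction, $x$ stays in the compact set $\Omega=\{V_q\le V_q(x(t_0))\}$, and hence $\|\varpi\|\le R:=\operatorname{diam}g(\Omega)$.

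Next, we bound the sampling intervals from below. Since $\gamma=\mathcal{O}(\underline\alpha_\varpi)$,
\[
T^*:=\inf_{0<s\le R+1}\frac{\underline\alpha_\varpi(s)}{2\gamma(s)}>0.
\]
If $t_{k+1}$ is finite, then $w_k(t_{k+1})\le R$. Every $t$ in the set (\ref{eq:law}) that is close enough to $t_{k+1}$ thus satisfies $0<w_k(t)\le R+1$ and
\[
\underline\alpha_\varpi(w_k(t))\le\max_{\tau\in[t_k,t]}U(\varpi(\tau))\le2(t-t_k)\gamma(w_k(t)),
\]
so $t-t_k\ge T^*$. Hence $t_{k+1}-t_k\ge T^*$, and the solution exists on $[t_0,\infty)$.

Finally, we prove asymptotic stability. Stability follows from $\underline\alpha_q(\|x(t)\|)\le V_q(x(t_0))\le\bar\alpha_q(\|x(t_0)\|)$. Summing (\ref{eq:key}) and (\ref{eq:dec}) over the sampling intervals gives
\[
\int_{t_0}^\infty\sigma_q(\|\varpi\|)\,d\tau\le\frac12\int_{t_0}^\infty\alpha_q(\|x\|)\,d\tau\le V_q(x(t_0)).
\]
As the second integral is finite, $x(s_j)\to0$ for some sequence $s_j\to\infty$. As the first is finite and $\dot V_q\le\sigma_q(\|\varpi\|)$,
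\[
\sup_{t\ge s_j}V_q(x(t))\le V_q(x(s_j))+\int_{s_j}^\infty\sigma_q(\|\varpi\|)\,d\tau\to0.
\]
Thus $x(t)\to0$.\eproof

\begin{remark}
Several ingredients are borrowed. Both inequalities in (\ref{eq:chain}) are from \cite{ZC}, as is the comparison of $\gamma$ with $\underline\alpha_\varpi$ to exclude Zeno behavior. In \cite[Remark 3.1]{ZC}, after the theorem has been proved, the two inequalities are chained and $\gamma\ge\alpha_\varpi$ is used to get the bounded-input-bounded-state estimate
\begin{equation}
\alpha_\varpi(w_k(t))\le\sigma_\varpi(\|x_{[t_k,t]}\|),\quad t\in[t_k,t_{k+1}].\label{eq:bibs}
\end{equation}
Indeed, one bounds the integrand in (\ref{eq:chain}) by its supremum and divides by $t-t_k$. A similar cancellation appears in \cite{Zhu2021}. The passage from (\ref{eq:key}) to (\ref{eq:dec}) is the principle behind \cite{Girard2015,Mousavi2015}, and the final step is the usual argument for inputs of finite energy \cite{Sontag1998}.

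The new step is to keep the integral in (\ref{eq:chain}), together with the part $\sigma_q$ of the gain, which gives (\ref{eq:key}). The composite function $V_q+U$ of \cite{ZC} is shown there to dissipate only the differences $\alpha_q-2\sigma_\varpi$ and $2\hat\alpha_\varpi-\sigma_q$, which may be arbitrarily small. Here $\alpha_q(\|x\|)$ and $\sigma_q(\|\varpi\|)$ are themselves integrable, so no uniform continuity is needed.
\end{remark}

\begin{remark}
The proof in \cite{ZC} also shows $\varpi(t)\to0$, although the statement does not include it. If there are infinitely many events, this follows from (\ref{eq:con}), since $t_k\to\infty$ and $x(t)\to0$. If $t_k$ is the last sampling time, then (\ref{eq:key}) and (\ref{eq:dec}) give $(t-t_k)\sigma_q(w_k(t))\le V_q(x(t_k))$ for all $t\ge t_k$. The nondecreasing function $w_k$ must then vanish identically.
\end{remark}

\subsection{Periodic Sampling Control}\label{sec:PS}

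Estimates (\ref{eq:key}) and (\ref{eq:dec}) remain valid if the input is updated earlier than (\ref{eq:law}) requires. As in \cite{ZC}, this leads to a periodic law. Taking $c=\max_{\mathcal{X}}V_q$ below, for a compact set $\mathcal{X}\ne\{0\}$ of initial states, recovers \cite[Theorem 3.2]{ZC}.

\begin{corollary}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume $\gamma\ge\alpha_\varpi$, as is the case in \cite{ZC}. For $c>0$, put $\mathbb{S}=\{V_q\le c\}$ and $R_0=\alpha_\varpi^{-1}\circ\sigma_\varpi\circ\underline\alpha_q^{-1}(c)$. Let $t_k=t_0+kT$, where $T>0$ satisfies
\begin{equation}
2T\gamma(s)<\underline\alpha_\varpi(s),\qquad0<s\le R_0.\label{eq:T}
\end{equation}
Then the origin is stable, and every solution with $x(t_0)\in\mathbb{S}$ stays in $\mathbb{S}$, satisfies $\|\varpi\|\le R_0$, and converges to zero.
\end{corollary}

\proofnow By continuity, (\ref{eq:T}) holds on $(0,R_1]$ for some $R_1>R_0$. Suppose $x(t_k)\in\mathbb{S}$, and let $\bar t_{k+1}$ be the time that (\ref{eq:law}) would select. By (\ref{eq:dec}) and (\ref{eq:bibs}), the held solution satisfies $x\in\mathbb{S}$ and $w_k\le R_0$ up to $\bar t_{k+1}$. The second step of the proof of Theorem~\ref{thm:main}, with $R_0$ and $R_1$ in place of $R$ and $R+1$, gives $\bar t_{k+1}\ge t_k+T$. By induction, these bounds and (\ref{eq:key}), (\ref{eq:dec}) hold on every period. The final step then applies unchanged.\eproof

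\subsection{Robustness Issue}\label{sec:RI}

We now allow a bounded disturbance that does not vanish at the origin. Suppose that the derivative bounds for $V_q$ and $U$ are weakened to
\begin{equation}
\begin{aligned}
\dot V_q&\le-\alpha_q(\|x\|)+\sigma_q(\|\varpi\|)+\delta_1,\\
\dot U&\le\alpha_\varpi(\|\varpi\|)+\sigma_\varpi(\|x\|)+\delta_2,
\end{aligned}\label{eq:dist}
\end{equation}
with constants $\delta_1,\delta_2\ge0$. The proof of \cite[Corollary 3.1]{ZC} starts from inequalities of this kind, $\delta_1$ and $\delta_2$ being the disturbance gains evaluated at the bound on $\|d\|$. The following estimate is proved in the Appendix.

\begin{proposition}\label{prop:rob}
Let $V_q$ and $U$ satisfy (\ref{eq:dist}) and the two-sided bounds in (\ref{eq:U}) and (\ref{eq:Vq}). Assume $\alpha_q\ge2\sigma_\varpi$ and (\ref{eq:gamma}). Put $\delta=\delta_1+\delta_2$, $a=\alpha_q\circ\bar\alpha_q^{-1}$ and $v(t)=V_q(x(t))$. Under the law (\ref{eq:law}), every solution exists on $[t_0,\infty)$, is free of Zeno behavior, and satisfies, for $t>t_0$,
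\begin{align}
v(t)&\le\max\{v(t_0),\,a^{-1}(2\delta)\},\label{eq:rob1}\\
v(t)&\le a^{-1}\Big(2\delta+\frac{2v(t_0)}{t-t_0}\Big).\label{eq:rob2}
\end{align}
\end{proposition}

For $\delta=0$, this shows that the convergence in Theorem~\ref{thm:main} is uniform in $d$ and over bounded sets of initial states. For $\delta>0$, it gives the ultimate bound $\|x(t)\|\le\underline\alpha_q^{-1}\circ a^{-1}(4\delta)$ whenever $t-t_0>v(t_0)/\delta$.

\section{Conclusion}\label{sec:con}

Under Assumption~\ref{ass:main} and the stated gain conditions, Zhu and Chen's triggering law bounds the peak of $U$ from below, while the error dynamics bound it from above. Comparing the two bounds shows that sampling uses at most half of the dissipation of $V_q$ on each interval. This leads to a short proof of their main theorem. We leave open whether their adaptive designs can be simplified in the same way.

\appendix

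\begin{lemma}[Changing supply functions \cite{Sontag1995}]\label{lem:supply}
Let $V$ be as in Assumption~\ref{ass:main}, and let $\alpha_q\in\Kinf$ satisfy $\alpha_q\ge2\sigma_\varpi$ and $\alpha_q=\mathcal{O}(\alpha)$. Then (\ref{eq:Vq}) holds for some continuously differentiable $V_q$ and some $\underline\alpha_q,\bar\alpha_q,\sigma_q\in\Kinf$. If $\sigma_\varpi=\mathcal{O}(\alpha)$, one may take $\alpha_q=3\sigma_\varpi$.
\end{lemma}

\proofnow The function
\[
\rho(r)=\sup\{2\alpha_q(s)/\alpha(s):0<s\le\underline\alpha^{-1}(r)+1\}
\]
is finite, positive, continuous and nondecreasing on $[0,\infty)$. Hence $V_q(x)=\int_0^{V(x)}\rho(r)\,dr$ is continuously differentiable and lies between two $\Kinf$ functions of $\|x\|$. Since $\rho(V(x))\alpha(\|x\|)\ge2\alpha_q(\|x\|)$, inequality (\ref{eq:V}) gives
\[
\dot V_q\le-\alpha_q(\|x\|)+\rho(V(x))\big[\sigma(\|\varpi\|)-\tfrac12\alpha(\|x\|)\big].
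\]
The bracket is positive only if $V(x)\le\bar\alpha\circ\alpha^{-1}(2\sigma(\|\varpi\|))$. So (\ref{eq:Vq}) holds with $\sigma_q(s)=\rho\big(\bar\alpha\circ\alpha^{-1}(2\sigma(s))\big)\sigma(s)$.\eproof

\prooflater{Proposition \ref{prop:rob}} Fix $t\in(t_k,t_{k+1}]$ at which the solution exists. Put
\[
\ell=t-t_k,\quad b=\sigma_q(w_k(t)),\quad A=\int_{t_k}^t\alpha_q(\|x\|)\,d\tau.
\]
With (\ref{eq:dist}), the derivation of (\ref{eq:key}) and (\ref{eq:dec}) gives
\begin{equation}
\ell b\le A/2+\ell\delta_2,\qquad v(t)+A/2-\ell\delta\le v(t_k).\label{eq:pert}
\end{equation}

Suppose $a(v(t))\ge2\delta$. We claim that $A\ge\ell a(v(t))$. Let $r=a^{-1}(b+\delta_1)$. If $v(t)\le r$, then
\[
A\ge2\ell(b-\delta_2)\ge2\ell\,[a(v(t))-\delta]\ge\ell a(v(t)).
\]
Now let $v(t)>r$. On $[t_k,t]$ we have $\alpha_q(\|x\|)\ge a(v)$, and hence $\dot v\le a(r)-a(v)$ almost everywhere. Thus $v$ is nonincreasing on each subinterval where it exceeds $r$, and it cannot climb from the level $r$ to $v(t)$. It follows that $v>r$, and therefore $v\ge v(t)$, throughout $[t_k,t]$. So $A\ge\int_{t_k}^ta(v)\,d\tau\ge\ell a(v(t))$, which proves the claim.

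The claim and (\ref{eq:pert}) give
\[
v(t)+(t-t_k)\big[\tfrac12a(v(t))-\delta\big]\le v(t_k).
\]
In particular $v(t_k)\ge v(t)$. The same argument therefore applies at the right endpoint of each earlier interval in turn, with a bracket that is at least as large. Adding these inequalities yields
\[
v(t)+(t-t_0)\big[\tfrac12a(v(t))-\delta\big]\le v(t_0).
\]
This proves (\ref{eq:rob1}) and (\ref{eq:rob2}) when $a(v(t))\ge2\delta$, and both are immediate otherwise.

By (\ref{eq:rob1}), the state stays in a fixed compact set and cannot escape during a sampling interval. The second step of the proof of Theorem~\ref{thm:main}, with this set as $\Omega$, bounds the sampling intervals from below. The solution therefore exists on $[t_0,\infty)$.\eproof

\end{document}
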